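# HOW FAR ANCHOR RELOCATION CAN GO: SHARP RATES FOR DECODER-FREE GAUSSIAN LOCAL BASES AT CURVED KINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local Basis Neural Fields (LBNFs) blend local polynomials with normalized Gaussian weights over the $K$ nearest of $N$ movable anchors. Their known guarantees require smooth signals and quasi-uniform anchors, and come from the underlying decoder-free partition of unity. We determine how well this partition of unity can fit a curved kink when anchors and Gaussian shapes are free. Fix $K\ge 2d+2$ and a sufficiently large polynomial degree. Near a generic point of an analytic kink in the plane, the best uniform error has exact order $N^{-2}$ with a shared bandwidth, $N^{-3}$ with individual bandwidths, and $N^{-5}$ with full covariances. In three dimensions, near a generic point of positive curvature, the orders are $N^{-1}$, $N^{-6/5}$ and $N^{-9/5}$. The last two are exact among layouts with $O(N)$ distinct neighborhoods. The exponent $9/5$ comes from an $E_7$ contact between the kink and a quadric. The lower bounds hold for every fixed degree and place no bound on the parameters. A fixed-size decoder with two channels removes these barriers.

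## 1 INTRODUCTION

Scientific fields are often smooth on both sides of a front across which their gradient jumps. Local Basis Neural Fields (Anonymous, 2027) have three tools for such kinks: they move their anchors, learn the shapes of their Gaussian weights, and apply a neural decoder. Their analysis uses none of them. It proves the rate $N^{-(p+1)/d}$ for smooth signals, degree $p$ and quasi-uniform anchors, by letting the decoder imitate a linear readout. Adaptive placement and non-smooth signals are left open.

However, it is not clear what the first two tools can achieve on their own. Gaussians can be made arbitrarily thin, their coefficients can be huge and nearly cancel, and nearest-neighbor truncation adds interfaces of its own. A lower bound must account for all of these effects.

We prove matching upper and lower bounds near a generic point of an analytic kink, for fixed $K$ and an affine decoder. As the degree grows, the rate stops improving at $N^{-\gamma}$, with $\gamma$ as in Table 1.

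**Table 1: Saturation exponents $\gamma$.** Entries marked † are exact among layouts with $O(N)$ distinct neighborhoods. Definition 1 gives the conditions on the kink.

| Covariances | Gate space $V$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Shared, $\sigma^2I$ | affine functions | $2$ | $1$ |
| Isotropic, $\sigma_i^2I$ | span of affine functions and $\lvert x\rvert^2$ | $3$ | $6/5$ † |
| Full, $\Sigma_i$ | all quadratic polynomials | $5$ | $9/5$ † |

The reason is that a kink can be reproduced only close to a neighborhood boundary or to a quadric on which two Gaussians agree. The rate is therefore set by how closely planes, spheres or quadrics can follow the kink.

## 2 Related Work

The closest guarantees are those of Anonymous (2027), which build on Melenk & Babuška (1996) and POUnets (Lee et al., 2021) and concern smooth targets. For unnormalized Gaussian sums, Erb et al. (2019) obtain curvelet rates in $L^2$ on planar cartoon images. On the line, such sums resolve kinks root-exponentially (arXiv:2612.31705). Wedgelets (Donoho, 1999) and surflets (Chandrasekaran et al., 2009) fit interfaces with explicit polynomial pieces, and ReLU networks also attain optimal rates on piecewise smooth classes (Petersen & Voigtlaender, 2018).

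The underlying contact geometry is not new. Orders $3$ and $5$ are known for approximating a *curve* by circular and conic splines (Meek & Walton, 1995; Ghosh et al., 2007). Contact with spheres is treated by Porteous (1971). Our quadrics are the classical Moutard quadrics in the Darboux directions (Darboux, 1880; Lane, 1942). Our contribution is to prove that this geometry governs Gaussian partitions of unity with unrestricted parameters, and to obtain the matching surface estimates. We know of no earlier saturation theorem for these models at curved kinks.

## 3 Methods

### 3.1 FIELDS AND SIGNALS

Let $d\in\{2,3\}$, and fix $p\ge0$ and $K\ge2d+2$. A *field* has at most $N$ distinct anchors $a_i$, polynomials $q_i$ of degree at most $p$, and positive definite covariances from one row of Table 1:

$$S(x)=\frac{\sum_{i\in\mathcal N_K(x)}q_i(x)e^{-Q_i(x)}}{\sum_{i\in\mathcal N_K(x)}e^{-Q_i(x)}},\qquad Q_i(x)=\tfrac12(x-a_i)^\top\Sigma_i^{-1}(x-a_i).\tag{1}$$

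Here $\mathcal N_K(x)$ lists the $K$ nearest anchors, with ties broken by index, or all anchors if there are fewer. This is an LBNF with summation aggregation and an affine decoder. Each *gate* $Q_i-Q_j$ lies in the space $V$ of Table 1.

The signal is $f=\max(f_1,f_2)$, with $f_1,f_2$ real analytic. Put $\varphi=f_1-f_2$ and $\Gamma=\{\varphi=0\}$. Fix a point $y_0\in\Gamma$, interior to the domain, with $\nabla\varphi(y_0)\ne0$. Errors are measured on a sufficiently small fixed closed ball $B$ centered at $y_0$. The lower bounds therefore also hold on every larger domain.

The *neighborhood count* $M$ of a field is the number of distinct sets $\mathcal N_{K+1}(x)$, taken over interior points of $B$ at which no distances tie. One always has $M\le C_KN$ in the plane and $M\le C_KN^2$ in space (App. A.6).

### 3.2 REGULAR KINKS

In tangent coordinates at $y_0$, write $\Gamma$ as $Z=g(X,Y)$, omitting $X$ if $d=2$. Let $g_n$ be the homogeneous part of degree $n$, and $g_{kl}$ the coefficient of $X^kY^l$. The quadric $Z(1+aX+bY+cZ)-g_2$, restricted to $\Gamma$, has no terms $Y^3$, $XY^2$, $X^2Y$, $Y^4$, $XY^3$ exactly when

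$$\begin{gathered}g_{03}+bg_{02}=0,\qquad g_{12}+ag_{02}+bg_{11}=0,\qquad g_{21}+ag_{11}+bg_{20}=0,\\ g_{04}+bg_{03}+cg_{02}^2=0,\qquad g_{13}+ag_{03}+bg_{12}+2cg_{11}g_{02}=0.\end{gathered}\tag{2}$$

**Definition 1.** The point $y_0$ is *regular* under the following conditions.

- **Plane.** No nonzero element of $V$ vanishes on $\Gamma$ at $y_0$ to order greater than $\dim V-1$.
- **Space, shared.** The form $g_2$ is definite.
- **Space, isotropic.** In principal coordinates, $g_{20}\ne g_{02}$ and $g_{30}g_{03}\ne0$.
- **Space, full.** (i) The form $g_2$ is definite and does not divide $g_3$. (ii) System (2) has no solution $(a,b,c)$ in any linear coordinates $(X,Y)$. (iii) On each plane through $y_0$ transversal to $\Gamma$, no nonzero quadratic vanishes on the section at $y_0$ to order greater than $9$.

A connected analytic plane curve is regular outside a discrete set, unless it lies in the zero set of a nonzero element of $V$. In space, almost every Taylor jet with definite $g_2$ is regular for all three rows (App. A.7).

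### 3.3 APPROXIMATION PROPERTIES

Constants may depend on $f,B,K,p$, but never on the parameters of the field.

**Lemma 1** (Kinks require gates)**.** *There are $c,C_0>0$ with the following property. Suppose $\sup_B|f-S|\le\varepsilon$. Let $x\in\Gamma$, let $v$ be a unit vector, and put $J=|\partial_v\varphi(x)|$. Assume $0<\varepsilon\le cJ^2$, and that the segment $\{x+tv:|t|\le C_0\varepsilon/J\}$ lies in $B$ and has constant $\mathcal N_K$. Then, for some $i,j\in\mathcal N_K(x)$, the polynomial $t\mapsto(Q_i-Q_j)(x+tv)$ is nonzero and has a complex root of modulus at most $C_0\varepsilon/J$.*

*Proof sketch.* Without such a root, the normalized denominator of (1) is uniformly holomorphic and nonvanishing. Uniform limits of the numerators are analytic, even when their parameters diverge. See App. A.2.

**Theorem 1** (Construction)**.** *If $y_0$ is regular, then for every $N$ there is a field with $M\le\Delta_0N$, where $\Delta_0$ is a constant, and*

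$$\sup_B|f-S|\le CN^{-\min\{\gamma,\,(p+1)/d\}}.$$

*Proof sketch.* Two nearby anchors can imitate any element of $V$ whose zero set passes between them. In the full spatial case, the first four equations of (2) leave a residual of type $X^3+XY^3$, the $E_7$ singularity. It is $O(\varepsilon)$ on an $\varepsilon^{1/3}\times\varepsilon^{2/9}$ patch, and rows of anchors produce cells of that shape. See App. A.3.

**Theorem 2** (Saturation)**.** *If $y_0$ is regular, then every field satisfies*

$$\sup_B|f-S|\ge cM^{-\gamma}.$$

*Proof sketch.* In five cases, Lemma 1 covers $\Gamma$ by $O(M)$ sublevel sets of measure $O(\varepsilon^{1/\gamma})$. This fails for quadrics in space, since the square of an affine function has sublevel area $\varepsilon^{1/2}\gg\varepsilon^{5/9}$. There we use the convexity of the neighborhood cells to reduce to strips along plane sections. See Apps. A.4 and A.5.

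**Corollary 1** (Exact orders)**.** *Let $y_0$ be regular and $p+1\ge d\gamma$. The infimum of $\sup_B|f-S|$ has exact order $N^{-\gamma}$:*

1. *over all fields, in the three planar cases and the shared spatial case;*
2. *over fields with $M\le\Delta N$, for any fixed $\Delta\ge\Delta_0$, in the other two spatial cases.*

*In those two cases, every field has error at least $cN^{-2\gamma}$, whatever its neighborhood count.*

The proof is in App. A.6.

## 4 Examples

**Cubic volumetric bases.** Anonymous (2027) fits volumes with $p=3$ and $K=32$. At these values the three rows separate. For an affine decoder, a point regular for all three rows, and $M=O(N)$, the best errors are $\Theta(N^{-1})$, $\Theta(N^{-6/5})$ and $O(N^{-4/3})$. Only full covariances recover the rate guaranteed for smooth signals.

**Conic benchmarks.** Suppose that near $y_0$ the kink is a nonsingular zero set of an element of $V$. The construction in App. A.3 can then use this element at every site, with $\delta=\lambda=r$, and gives $O(N^{-(p+1)/d})$ for every $p$. Every kink curve in the analytic benchmarks of Anonymous (2027) is of this type for full covariances. RidgeMax has a circular kink, Holder Table has lines and a circle, and Multi-scale Motifs has ellipses. These curves cannot reveal the $N^{-5}$ barrier.

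**Role of the decoder.** On a uniform grid, two channels approximate $f_1$ and $f_2$ to order $N^{-(p+1)/d}$ (Anonymous, 2027, Corollary 2). With $t=z_1-z_2$, the function $z_2+t(1+\tanh\beta t)/2$ tends uniformly to $\max(z_1,z_2)$ as $\beta\to\infty$. A fixed tanh architecture with two hidden layers approximates it arbitrarily well on bounded sets. The first layer computes $\tanh\beta t$ and passes on $t$ and $z_2$, and the second forms the product by second differences. The decoder thus restores the smooth rate for every $p$.

**The restriction on $M$ matters.** Let $\varphi=4Z+X^2-Y^2$, $f=\max(\varphi,0)$ and $p\ge2$. Place equally spaced anchors on long segments of the lines $(t,0,1)$ and $(0,t,-1)$, carrying the polynomials $\varphi$ and $0$ respectively. The squared distances to the two lines differ by $\varphi$, and discretization changes each by $O(N^{-2})$. A small shared bandwidth therefore gives error $O(N^{-2})$.

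This saddle has points that are regular for the isotropic row. Otherwise an open piece would be a canal surface and would contain circular arcs, which the saddle does not. So $M$ cannot be replaced by $N$ in that case of Theorem 2.

## 5 Discussion and Conclusion

At a regular kink, the saturation rate of a decoder-free local basis is set by the family of Gaussian shapes, and no fixed degree improves it. Our results concern values and fixed $K$. The constructions use very narrow Gaussians, and we make no claim that training finds them. We have not determined the two learned spatial exponents for layouts with superlinear $M$, or lower bounds for $K$ growing with $N$.

## A Proofs of Approximation Results

### A.1 Notation and Auxiliary Results

We write $A\lesssim A'$ for $A\le CA'$, and $\|D\|$ for the coefficient norm of a polynomial. In the lower bounds we may assume that the error bound $\varepsilon>0$ is small.

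**Sublevel bounds.** Suppose $\psi$ is bounded in $C^{m+1}$ on a bounded interval and $\max_{k\le m}|\psi^{(k)}|\ge c$ everywhere. The van der Corput sublevel estimate (Carbery et al., 1999), applied on short subintervals, gives

$$|\{|\psi|\le\varepsilon\}|\lesssim\varepsilon^{1/m}.\tag{3}$$

If $\psi$ is strongly convex on a compact convex planar set, then

$$|\{|\psi|\le\varepsilon\}|\lesssim\varepsilon.\tag{4}$$

Indeed, at distance $s$ from the minimizer its radial derivative is at least $cs$, and we integrate in polar coordinates.

**Definable families.** "Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$, generated by polynomials and analytic functions restricted to compact boxes. Sets in a definable family have uniformly boundedly many components. Definable functions are piecewise $C^m$ for each $m$, and piecewise monotone in one variable (van den Dries & Miller, 1996). We use the following consequence.

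> **(D)** If $\tau:[0,1]^2\to\mathbb C$ belongs to a definable family and $|\tau|\le1$, then its derivatives through order four are at most $C$ on a set of area at least $1/2$. The constant depends only on the family.

To see this, consider a real function from such a family that is bounded by $A$ on a definable subset. On each coordinate line, that subset splits into $O(1)$ intervals of monotonicity. Each partial derivative therefore has absolute integral $O(A)$ over the subset. Apply Markov's inequality and iterate.

### A.2 Proof of Lemma 1

We may assume $p\ge1$. Below, $P_i$ denotes a real polynomial in $t$ of degree at most two.

**Step 1: Every uniform limit on $[-1,1]$ of sums $v_n=\sum_{i\le K}q_{i,n}e^{P_{i,n}}$ is analytic.**

First consider a nonzero sum $h$ of this form whose exponents lie in a fixed bounded set. We control it by the variation of its argument, as in Khovanskii & Yakovenko (1996). Choose a circle about $0$, of radius between $3$ and $4$, on which $h\ne0$. By definability, $\{\operatorname{Re}h=0\}$ has $O(1)$ components on this circle. So $\arg h$ has bounded oscillation there, and $h$ has $O(1)$ zeros inside.

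Write $h=A\pi e^{\chi}$, where $A$ is a constant, $\pi$ is the monic polynomial with these zeros, and $\chi(0)=0$. The maximum principle bounds $\operatorname{Im}\chi$, and the Borel–Carathéodory inequality then bounds $\chi$ on $|t|\le5/2$. Hence the functions $h/|A|$ form a normal family with nonzero limits.

In general, absorb the constants $P_{i,n}(0)$ into $q_{i,n}$. Along a subsequence, group the indices so that exponent differences are bounded within a group and diverge in norm between groups. Discard groups whose sum vanishes identically. By the preceding paragraphs, along a further subsequence,

$$v_n=\sum_\alpha e^{R_{\alpha,n}}h_{\alpha,n},$$

where each $R_{\alpha,n}$ is a real quadratic and $h_{\alpha,n}\to h_\alpha\not\equiv0$ uniformly on $|t|\le2$.

We may also assume that each $R_{\alpha,n}$ either converges or tends to $\pm\infty$ at every point outside a finite set. Differences between groups can be assumed to be of the second kind. Add the zeros of the $h_\alpha$ in $[-1,1]$ to the finite set. At any other point one group dominates, so boundedness of $v_n$ excludes the limit $+\infty$. The divergent groups thus contribute zero. The limit agrees with an analytic function off a finite set, and hence everywhere by continuity.

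**Step 2: The unit interval.** Put $u=\sum q_ie^{P_i}/\sum e^{P_i}$. We claim that there are $\eta>0$ and $R\ge1$ such that $\sup_{[-1,1]}|u-t_+|\le\eta$ forces a nonzero difference $P_i-P_j$ to have a root in $|t|\le R$.

Suppose there is no such root. Subtract from all exponents the one that is largest at $0$. Then $P_i(0)\le0$, and factoring gives $P_i(t)=P_i(0)(1+O(1/R))$ for complex $|t|\le2$. Consequently

$$|e^{P_i(t)}-e^{P_i(0)}|\le C/R.$$

Take $R$ to be a large multiple of $K$. The denominator then stays within $1/2$ of its value at $0$, which lies in $[1,K]$.

If no $\eta$ worked, we would obtain such functions $u_n\to t_+$. Along a subsequence, their denominators would converge to a nonvanishing holomorphic function $H$. Their numerators would converge uniformly to $t_+H(t)$, contradicting Step 1.

**Step 3: Rescaling.** Orient $v$ so that $\partial_v\varphi(x)=J$, and put $\rho=2\varepsilon/(\eta J)$. For $|t|\le1$,

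$$f(x+\rho tv)=\ell(t)+J\rho\,t_++O(\rho^2),$$

with $\ell$ affine. Since the weights sum to one, $(S(x+\rho tv)-\ell(t))/(J\rho)$ has the form used in Step 2. Its distance from $t_+$ is at most $\eta/2+C\rho/J$, which is at most $\eta$ when $\varepsilon\le cJ^2$. Take $C_0=2R/\eta$. □

### A.3 Proof of Theorem 1

Fix a small $\varepsilon$ and put $r=\varepsilon^{1/(p+1)}$.

**Step 1: Gates.** At each $y\in\Gamma$ near $y_0$, take orthonormal coordinates with $Z$ along the normal $n=\nabla\varphi/|\nabla\varphi|$, and expand $g$ there. Choose $G_y\in V$ as follows.

| Row | $G_y$ | $\lambda$ in the plane | $(\delta,\lambda)$ in space |
|---|---|---|---|
| Shared | $Z$ | $\varepsilon^{1/2}$ | $(\varepsilon^{1/2},\varepsilon^{1/2})$ |
| Isotropic | $Z-g_{02}(X^2+Y^2+Z^2)$ | $\varepsilon^{1/3}$ | $(\varepsilon^{1/2},\varepsilon^{1/3})$ |
| Full | $Z(1+aX+bY+cZ)-g_2$ | $\varepsilon^{1/5}$ | $(\varepsilon^{1/3},\varepsilon^{2/9})$ |

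In the full planar case, $g_{02}\ne0$, since otherwise $Z^2$ would vanish to order at least six. We can therefore choose $b,c$ to cancel $Y^3$ and $Y^4$.

In the isotropic spatial case, take the $Y$-axis principal. The restriction of $G_y$ to $\Gamma$ is then $O(X^2+|Y|^3)$.

In the full spatial case, the first three equations of (2) say that $g_3$ is a multiple of $X^3$ modulo $g_2$. This condition depends only on the direction of the $Y$-axis. In linear coordinates with $g_2=\pm|w|^2$, $w\in\mathbb C$, we have $g_3\equiv\operatorname{Re}(\mu w^3)$ modulo $g_2$, with $\mu\ne0$ by (i). After a rotation by $\vartheta$, the condition reads $\operatorname{Im}(\mu e^{3i\vartheta})=0$. It has three simple solution directions, which depend smoothly on $y$. Choose one, and solve the fourth equation for $c$. The restriction of $G_y$ is then

$$O(|X|^3+|X||Y|^3+X^2Y^2+|Y|^5).$$

Replace $\delta$ and $\lambda$ by their minima with $r$. In space, $\lambda^2\le\delta\le\lambda$. In all six cases,

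$$|G_y|\lesssim\varepsilon\quad\text{on }\Gamma\cap\{|X|\lesssim\delta,\ |Y|\lesssim\lambda\}.\tag{5}$$

**Step 2: Sites.** We work in a ball slightly larger than $B$. In the plane, put *kink sites* on $\Gamma$ at spacing $\lambda$. In space, let $e(y)$ be the unit vector of the $X$-axis, chosen smoothly. In a flow box for $e$, take integral curves, called rows, at spacing comparable to $\lambda$. Put kink sites along each row at spacing $\delta$.

Choose $C_1\ge1$ so that every point of $\Gamma$ near $B$ is within $C_1\lambda/2$ of a kink site. Let $h(x)=\min\{r,\operatorname{dist}(x,\Gamma)\}$. The *bulk sites* form a maximal subset of $\{\operatorname{dist}(\cdot,\Gamma)\ge C_1\lambda\}$ satisfying $|y-y'|\ge c_1\min\{h(y),h(y')\}$, where $c_1$ is small in terms of $K$.

Summing over dyadic distances from $\Gamma$ gives $O(r^{-d}+\lambda^{1-d})$ bulk sites. There are $O(\lambda^{-1})$ kink sites in the plane and $O((\delta\lambda)^{-1})$ in space. If $\lambda=r$, these counts are $O(r^{-d})$. The total is therefore

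$$O\big(\varepsilon^{-1/\gamma}+\varepsilon^{-d/(p+1)}\big).\tag{6}$$

Let $x\in B$. If $\operatorname{dist}(x,\Gamma)\ge2C_1\lambda$, its $K+1$ nearest sites are bulk sites within $h(x)/4$. Otherwise they lie within $C\lambda$. In space, each kink site $y$ among them satisfies

$$|(x-y)\cdot e(y)|\lesssim\delta,\tag{7}$$

because otherwise the next $K+1$ sites along its row would all be nearer. So (5) applies throughout the part of $\Gamma$ over the Voronoi cell of $y$. The cell of a bulk site is convex and misses $\Gamma$ near $B$, so it lies on one side.

Next we count the possible neighbor sets. If $y,y'$ are kink sites in the same set, then (7) and $|e(y)-e(y')|\lesssim\lambda$ give

$$|(y'-y)\cdot e(y)|\lesssim\delta+\lambda^2\lesssim\delta.$$

Only $O(1)$ rows and $O(1)$ bulk sites are within reach. Thus any member determines the set up to $O(1)$ choices. This remains true after tiny displacements and after doubling sites, and it bounds $M$ by (6).

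**Step 3: Anchors.** Move the sites, together with their gates, by a negligible amount so that no $d+2$ sites are equidistant from any point. By compactness, there is $\zeta>0$ such that, at each $x\in B$, at most $d+1$ sites are within $\zeta$ of the minimal distance.

Write $G_y(x)=n\cdot(x-y)+H_y(x-y)$, with $H_y$ a quadratic form. Replace each kink site by two anchors $a^\pm=y\pm n/(4\Lambda)$, with

$$Q^+=\Lambda|x-a^+|^2,\qquad Q^-=\Lambda|x-a^-|^2+H_y(x-a^-).$$

They carry the degree-$p$ Taylor polynomials of $f_1$ and $f_2$, respectively. A bulk site receives one anchor with $Q=\Lambda|x-y|^2$ and the Taylor polynomial of $f$. For large $\Lambda$, these forms are positive definite and belong to the required row of Table 1. Each equals $\Lambda|x-y|^2+O(1)$, and $Q^--Q^+\to G_y$ uniformly as $\Lambda\to\infty$.

Call an anchor in $\mathcal N_K(x)$ *leading* if its value $Q(x)$ is within $\varepsilon$ of the smallest active value. As $\Lambda\to\infty$, its site has nearly minimal distance to $x$, so $x$ is within $o(1)$ of that site's cell. Its partner, if it has one, is among the $2d+2$ nearest anchors and is therefore active.

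A leading anchor $a^+$ thus has $G_y(x)\ge-2\varepsilon$ for large $\Lambda$. Since $\partial_ZG_y\ge1/2$ near $y$, (5) gives $\varphi(x)\ge-C\varepsilon$. Its polynomial is therefore within $C(\varepsilon+r^{p+1})\lesssim\varepsilon$ of $f(x)$. The same conclusion holds for $a^-$ and for bulk anchors.

Finally multiply every $Q$ by a large constant $\beta$. Non-leading anchors then have weight at most $e^{-\beta\varepsilon}$, so the error is $O(\varepsilon)$ everywhere on $B$. Choose $\varepsilon$ from (6), and absorb small $N$ into the constant. □

### A.4 Proof of Theorem 2: The First Five Cases

The full-dimensional regions on which $\mathcal N_K$ is constant are convex polyhedra, which we call *cells*. At a generic point of a facet, exactly the $K$th and $(K+1)$st anchors exchange. Hence $O(M)$ cells and facets meet the interior of $B$.

Let $\mathcal D\subset V$ consist of the nonzero gates active in these cells and the affine functions defining these facets. Then $|\mathcal D|\lesssim M$.

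Let $W$ be a small interval or square about $0$ in the tangent space at $y_0$. For $w\in W$, consider the vertical segment of half-length $C\varepsilon$ centered at $(w,g(w))$. Either it meets a facet or Lemma 1 applies. In both cases,

$$|D(w,g(w))|\lesssim\varepsilon\|D\|\quad\text{for some }D\in\mathcal D.\tag{8}$$

It suffices to show that, for each $D\in V$ of norm one, (8) holds on a set of measure $O(\varepsilon^{1/\gamma})$. Then $|W|\lesssim M\varepsilon^{1/\gamma}$, which is the theorem.

**Plane.** By regularity and compactness of the unit sphere of $V$, estimate (3) applies on a small $W$ with $m=\dim V-1=\gamma$.

**Space, shared.** Take $g$ strongly convex. The restriction of a normalized affine function is bounded away from zero, or has a partial derivative bounded away from zero, or is strongly convex up to sign. Using (4) in the last case, its sublevel area is $O(\varepsilon)$.

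**Space, isotropic.** If $D|_\Gamma$ and its gradient vanish at $y_0$, then $D=\alpha Z+\beta|x|^2$. Its restriction is

$$(\alpha g_{20}+\beta)X^2+(\alpha g_{02}+\beta)Y^2+\alpha g_3+O(|w|^4).$$

At most one quadratic coefficient vanishes. If one does, then $\alpha\ne0$ and the cubic coefficient in that direction is nonzero. By the Morse lemma with parameters, all nearby $D$ restrict, in suitable coordinates, to $\pm X^2+\psi(Y)$ with $|\psi''|+|\psi'''|\ge c$. By (3), their sublevel area is at most

$$C\int\frac{\varepsilon\,dY}{(\varepsilon+|\psi(Y)|)^{1/2}}\lesssim\sum_{k\ge0}\varepsilon^{1/2}2^{-k/2}(2^k\varepsilon)^{1/3}\lesssim\varepsilon^{5/6}.$$

Near any other $D$, the sublevel area is $O(\varepsilon)$. A finite cover of the unit sphere of $V$ gives a common $W$. □

### A.5 Proof of Theorem 2: Full Covariances in Space

Take $g$ strongly convex, and fix a box over $W$, inside the interior of $B$, that contains its graph.

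**Step 1: Reduction to one tetrahedron.** Move every facet of every cell inward by $\varepsilon^{2/3}$, and intersect with the box. By the affine estimate in App. A.4, this removes area $O(M\varepsilon^{2/3})$ from $W$. A convex three-dimensional polytope with $m$ facets splits into $O(m)$ tetrahedra, so what remains splits into $O(M)$ tetrahedra.

For one tetrahedron $T$, put $U=\{w:(w,g(w))\in T\}$. We will prove

$$|U|\lesssim\varepsilon^{5/9}.\tag{9}$$

This gives $|W|\lesssim M\varepsilon^{5/9}$, as required.

**Step 2: Quadric sheets.** For each $w\in U$, Lemma 1 gives one of at most $K^2$ gates $D$, not identically zero on the vertical line, and a complex number $\tau(w)$ with

$$D(w,g(w)+\tau(w))=0,\qquad|\tau(w)|\lesssim\varepsilon.$$

Choose the first such gate and its lexicographically first such root. Then $\tau$ belongs to one definable family, with parameters $T$, $\varepsilon$ and the gate coefficients.

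Near almost every $w_*\in U$, the gate is fixed and $\tau$ is $C^4$. Let $H$ be $g+\tau$ minus its affine Taylor part at $w_*$. We claim that, for almost every $w_*$ and in linear coordinates centered there, there are $a,b,c\in\mathbb C$ with

$$H\,(1+aX+bY+cH)=H_2.\tag{10}$$

If $\partial_ZD\ne0$ at the point, this is the equation $D=0$ divided by that derivative. Otherwise, outside a null set, $\partial_ZD$ vanishes on an open piece of the sheet. This affine function must involve $Z$, or else it would be zero and $D$ would vanish on vertical lines. So the sheet is planar, $H=0$, and (10) holds trivially.

Equation (10) implies that $H_2$ divides $H_3$, and that the coefficients of $H$ satisfy system (2).

Suppose $U$ contains a disc of radius $\delta$. By (D), at some such $w_*$ the derivatives of $\tau$ through order three are $O(\varepsilon\delta^{-3})$. The non-divisibility in condition (i) persists under small complex perturbations. For small $W$ we conclude that

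$$\delta\lesssim\varepsilon^{1/3}.\tag{11}$$

**Step 3: Plane sections.** Suppose $U$ contains an arc, of length $\lambda\ge\varepsilon^{2/9}$, of a projected plane section of $\Gamma$. We assign it a scale $\varrho\le1$ with $\lambda\lesssim\varrho$, and show that

$$\lambda\lesssim\varepsilon^{1/9},\qquad\varrho^{-1}\lesssim1+\varepsilon^{1/3}\lambda^{-2}.\tag{12}$$

Fix a small angle $\alpha_0$, and then take $W$ small in terms of $\alpha_0$.

*The plane meets $\Gamma$ at angle at least $\alpha_0$ over $W$.* Put $\varrho=1$. Apply Lemma 1 along the normals to the section within the plane. The arc is covered by $K^2$ sets $\{|D|\lesssim\varepsilon\}$, where each $D$ is a normalized quadratic on the plane. Condition (iii), compactness and (3) give $\lambda\lesssim\varepsilon^{1/9}$.

*The angle is smaller somewhere.* Write the plane as $Z=\ell(w)$. After centering at the minimum of $g-\ell$ and making a linear change of variables, the section is the small oval

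$$|w|^2+\tilde g_3(w)+O(|w|^4)=\varrho^2.$$

The third harmonic of $\tilde g_3$ on the unit circle is bounded away from zero, by (i). Put $\omega=w/\varrho$, and consider the following basis of quadratics:

$$1,\quad\operatorname{Re}\omega,\quad\operatorname{Im}\omega,\quad\operatorname{Re}\omega^2,\quad\operatorname{Im}\omega^2,\quad(|\omega|^2-1)/\varrho.$$

Parametrize the oval by its angle $\vartheta$. As $\varrho\to0$, these functions converge smoothly to the harmonics of order at most two and $-\tilde g_3(e^{i\vartheta})$. The limits are linearly independent trigonometric polynomials of degree at most three. Their nonzero combinations vanish to order at most six, so (3) applies with $m=6$ when $\alpha_0$ is small.

Apply Lemma 1 within the plane, now with $J\asymp\varrho\gtrsim\varepsilon^{2/9}$. The segments have length $O(\varepsilon^{7/9})$, so they stay in the cell. The arc is covered by $K^2$ sets $\{|D|\lesssim\varepsilon\varrho^{-2}\}$, where $D$ has norm one as a polynomial in $\omega$. In the displayed basis, $D$ has coefficient norm at least $c\varrho$. Therefore

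$$\lambda/\varrho\lesssim(\varepsilon\varrho^{-3})^{1/6},\qquad\text{that is,}\qquad\lambda^2\lesssim\varrho\,\varepsilon^{1/3}.$$

This proves (12).

**Step 4: Strips.** Fix a face of $T$ and its projected section. Let $A_\delta$ be the set of points of this curve at which the tangent disc of radius $\delta$, on the inner side, lies in $U$. If $A_\delta$ is nonempty, then (11) holds. We claim that

$$\operatorname{length}(A_\delta)\lesssim\varepsilon^{4/9}\delta^{-2/3}+\min\{\varepsilon\delta^{-2},\varepsilon^{1/9}\}.\tag{13}$$

The set $A_\delta$ has $O(1)$ components, and the curve is convex. So $A_\delta$ contains an arc of comparable length $\lambda$ which, after a rotation, is a graph $X=\xi(Y)$ with $|\xi'|\le1/2$. If $\lambda<\varepsilon^{2/9}$, then (13) follows from (11). Otherwise Step 3 applies, $\delta\le\lambda$, and $|\xi^{(m)}|\lesssim\varrho^{1-m}$ for $2\le m\le4$.

The tangent discs cover a strip $\{(\xi(Y)+v,Y):0\le v\le\delta\}$. Rescale it to the unit square and apply (D). We obtain a point $w_*$ satisfying (10) at which

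$$\big|\partial_v^i\partial_Y^j\,[\tau(\xi(Y)+v,Y)]\big|\lesssim\varepsilon\delta^{-i}\lambda^{-j},\qquad i+j\le4.$$

Center the coordinates there and shear them, so that

$$v=X-\xi_2Y^2-\xi_3Y^3-\xi_4Y^4+O(Y^5),\qquad|\xi_m|\lesssim\varrho^{1-m}.$$

System (2) involves only monomials $X^kY^l$ with $2k+l\le5$ and $k+l\le4$. A term $v^iY^j$ contributes to one of them only if $2i+j\le5$, and its contribution is

$$O\big(\varepsilon\,\delta^{-i}\lambda^{-j}\varrho^{-(k+l-i-j)}\big).$$

For $i\le1$, this is $O(\varepsilon\delta^{-1}\lambda^{-3})$. For $i=2$ we have $j\le1$, and it is $O(\varepsilon\delta^{-2}\lambda^{-1}\varrho^{-1})$.

Since $g_{02}\ne0$, three equations of (2) determine $a,b,c$ continuously. So the unsolvability in condition (ii) persists under small complex perturbations. This holds uniformly over our compact set of frames and over $w_*$ in a small $W$. But $H$ solves (2), so the perturbation cannot be small:

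$$1\lesssim\frac{\varepsilon}{\delta\lambda^3}+\frac{\varepsilon}{\delta^2\lambda\varrho}\lesssim\frac{\varepsilon^{4/3}}{\delta^2\lambda^3}+\frac{\varepsilon}{\delta^2\lambda}.$$

The second inequality uses (11) and (12). Solving for $\lambda$, and using $\lambda\lesssim\varepsilon^{1/9}$, proves (13).

**Step 5: Integration.** An interior point of $U$ at distance $\delta$ from $\partial U$ is the center of a disc in $U$ that is tangent to one of the four sections. It is thus the normal displacement by $\delta$ of a point of the corresponding $A_\delta$. Each section has total curvature at most $2\pi$. The area formula, (11) and (13) give

$$|U|\lesssim\int_0^{C\varepsilon^{1/3}}\Big(\delta+\varepsilon^{4/9}\delta^{-2/3}+\min\{\varepsilon\delta^{-2},\varepsilon^{1/9}\}\Big)\,d\delta\lesssim\varepsilon^{5/9}.$$

This is (9). □

### A.6 Proof of Corollary 1

The upper bounds are Theorem 1. For fixed $k$, an order-$k$ Voronoi diagram has $O(N)$ cells in the plane (Lee, 1982) and $O(N^2)$ cells in space (Clarkson & Shor, 1989). Full-dimensional cells survive small perturbations of the anchors, so general position is not needed. Theorem 2 now gives every lower bound except the shared spatial one, which we prove by Clarkson–Shor sampling.

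Take $g$ strongly convex. Shared gates vanish exactly on bisector planes. As in App. A.4, the vertical line over each $w\in W$ contains a point $x'$, within $C\varepsilon$ of $(w,g(w))$, at which two anchors are equidistant and at most $K-1$ are nearer. For almost every $w$, their bisector is not vertical and no third anchor ties with them.

Keep each anchor independently with probability $1/2$. With probability at least $2^{-K-1}$, these two anchors are kept and all nearer ones are deleted. Then $x'$ lies on the upper boundary of an ordinary Voronoi cell of the sample. Some sample achieves this for a fixed fraction of $W$.

Each upper boundary is the graph of a concave function $h$ on a convex set, and $g-h$ is strongly convex. By (4), $|\{|g-h|\le C\varepsilon\}|\lesssim\varepsilon$. There are at most $N$ cells, so $1\lesssim N\varepsilon$. □

### A.7 Regular Points Are Generic

In the plane, regularity says that the Wronskian of a basis of $V$, restricted to $\Gamma$, is nonzero. This Wronskian is analytic. It vanishes identically only if the restricted basis is linearly dependent.

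In space, fix a definite $g_2$ with distinct principal curvatures. Almost every $g_3$ satisfies the isotropic condition and (i). The first three equations of (2) then select three directions (App. A.3). In each direction, the last two equations impose a nontrivial affine condition on $g_4$. So (ii) holds for almost every $g_4$.

For (iii), write a transversal section with tangent direction $e$ as $Z=\sum_m\zeta_mY^m$. Here $\zeta_m$ equals $g_m(e)$ plus a function of the plane and of lower-order terms of $g$. Since $\zeta_2\ne0$, the coefficients $\zeta_2,\zeta_3,\zeta_4$ determine a unique osculating conic. Vanishing to order greater than $9$ then prescribes $\zeta_5,\dots,\zeta_9$. These are five independent conditions on the jet of $g$, whereas the plane has only two parameters. The exceptional jets therefore form a null set. □
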